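# How Much Time Is Adaptivity Worth? A Sharp Threshold for Risk-Averse Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A traveler who may change her route as delays occur can be almost surely on time while every fixed path is almost surely late. We ask how much extra time closes this gap. We allow any directed graph and any independent, nonnegative edge delays that are seen only after an edge is traversed.

We find a threshold at exactly twice the deadline. If a policy meets a deadline $D$ with probability $p$, then for every $c>2$ some fixed path meets $cD$ with probability at least $(1-2/c)p$. For $c\le 2$ no constant fraction of $p$ can be guaranteed, although for each fixed $c>1$ the loss is at most polylogarithmic in $1/p$. If the policy is late with probability $\alpha$, then for every $c>1$ some path misses $cD$ with probability at most $2\alpha^{1-1/c}$, and this exponent is optimal at every integer $c\ge2$. For delays with finite means, the worst-case adaptivity gap of conditional value-at-risk at tail level $\alpha\to0$ is $(\frac12+o(1))\log(1/\alpha)/\log\log(1/\alpha)$. For finitely supported delays and fixed $c>2$, a path that keeps a constant fraction of $p$ can be found in polynomial time.

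## Introduction

Routing under uncertainty offers two kinds of solution. A *path* is fixed before departure, so it can be published, reserved or shared with other travelers. A *policy* selects each edge in view of the time already spent. With independent delays, a risk-neutral agent gains nothing from a policy. An agent with a deadline can gain a great deal.

Hoy and Nikolova (2015) motivate their approximation scheme for risk-averse policies with networks in which the on-time probability tends to 1 for a policy and to 0 for every path. That comparison holds the deadline fixed, and a miss by a fraction of a second counts in full. It leaves open whether adaptivity saves a substantial amount of *time*. Could an agent who commits to a path recover the policy's reliability by leaving earlier?

We show that she can recover a constant fraction of the on-time probability, in every network, if and only if she allows more than twice the time. We also determine how the answer changes for agents who are rarely late. In the table below, the best policy meets $D$ with probability $p=1-\alpha$, and the path is given until $cD$.

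| Extension | Guarantee for some path | Limit of such guarantees |
|---|---|---|
| $c>2$ | on time w.p. $\ge(1-2/c)p$ | no constant fraction at $c=2$ |
| $c\to\infty$ | on time w.p. $\ge(1-O(2^{-c}))p$ | the order $2^{-c}$ is optimal |
| fixed $c\in(1,2]$ | on time w.p. $\ge p/\mathrm{polylog}(2/p)$ | loss of $\Omega(\sqrt{\log(1/p)})$ |
| $c>1$ | late w.p. $\le2\alpha^{1-1/c}$ | exponent optimal for integer $c$ |
| $c=1+\eta$, $\eta\le\frac14$ | late w.p. $O_\eta(\alpha^{\Omega(1/\log(1/\eta))})$ | exponent optimal up to a constant |

The guarantees assume only that delays are independent, nonnegative and unseen until traversed. They do not depend on the size of the graph or the shape of the distributions. Our technique is to run the policy in simulation and commit to the edges it used. A martingale controls the Laplace transform of the resulting travel time, and a reverse Chernoff inequality turns that control into an on-time probability. The same technique gives the asymptotically exact adaptivity gap for conditional value-at-risk, and an efficient algorithm.

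## Related Work

Policies for stochastic on-time arrival were studied by Fan and Nie (2006). Hoy and Nikolova (2015) give an additive approximation scheme for monotone utilities on acyclic graphs, and Flajolet, Blandin, and Jaillet (2018) treat general risk functions and uncertain distributions. For fixed paths, Parmentier and Meunier (2014) and Niknami and Samaranayake (2016) use the optimal policy as a bound that guides search. Li and Yuan (2013) approximate the best fixed solution additively with a slightly extended deadline. To our knowledge, the worst-case trade-off between adaptivity and the deadline has not been determined before. Our lower bounds build on the shape of the first example of Hoy and Nikolova.

Adaptivity gaps are well understood for several problems in which reward accumulates. The gap is constant for stochastic knapsack (Dean, Goemans, and Vondrák 2008); Barak and Talgam-Cohen (2026) give recent bounds, including for a variant in which overflow forfeits the reward. It is unbounded for stochastic orienteering with an exact budget (Bansal and Nagarajan 2015). Following a random branch of the decision tree is a standard device in stochastic probing (Gupta, Nagarajan, and Singla 2017). We need to reweight the branches, since an unfinished route earns nothing and the relevant probabilities may be arbitrarily small.

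In probability theory, our replay is known as a decoupled tangent sequence (Kwapień and Woyczyński 1992; de la Peña and Giné 1999). The comparisons we know from that theory concern moments and upper tails, and give no multiplicative bound on a small probability of finishing early. We borrow the mixing of exponential martingales from Robbins (1970), differentiation through pivotal coordinates from Russo (1981), and a stopping argument from Garsia (1973). Exponential moments appear as effective sizes in Kleinberg, Rabani, and Tardos (2000), who also trade capacity against the exponent of an overflow probability.

## Problem statement and preliminaries

An agent travels from $s$ to $d$ in a finite directed graph $G=(V,E)$, in which every vertex can reach $d$. Parallel edges are allowed. Edge $e$ has a delay with law $\mu_e$ on $[0,\infty)$. Delays of different edges are independent, and the agent learns a delay only by incurring it.

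If an edge is used again, its delay may be drawn afresh, as in Hoy and Nikolova (2015), or it may persist from the first traversal. Our results hold under either convention. A policy may use the whole history and private randomness.

### Notation

Let $A(D)$ be the supremum over policies of the probability of arriving by time $D$. Let $B(D)$ be the maximum of the same probability over simple $s$–$d$ paths. The *adaptivity gap with extension $c$* is
$$\Gamma(c)=\sup\frac{A(D)}{B(cD)},$$
where the supremum is over all instances with $A(D)>0$. We scale time so that $D=1$.

For a travel time $Z$, the conditional value-at-risk at tail level $\alpha\in(0,1)$ is
$$\mathrm{CVaR}_\alpha(Z)=\min_{t\ge0}\big\{t+\mathbb E(Z-t)_+/\alpha\big\},$$
the mean of the worst $\alpha$ fraction of outcomes. Logarithms are natural unless a base is shown.

## Examples

We begin with the lower bounds, all of which use acyclic graphs. An edge of *kind* $(a,q)$ has delay $a$ with probability $q$, which we call an *incident*, and is free otherwise. A *comb* consists of a spine $s=v_0\to v_1\to\dots\to v_m$ and exits from $v_1,\dots,v_m$ to $d$.

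The first example is a gadget adapted from Hoy and Nikolova (2015). Write $B^<(c)$ for the largest probability with which a path arrives strictly before $c$.

**Example 1.** *Ties can be broken against the paths. Given a network, $c\ge1$ and $\delta\in(0,1)$, there is a new network with $A_{\rm new}(1)\ge A(1)-\delta$ and $B_{\rm new}(c)\le B^<(c)+\delta$.*

Give spine edge $j$ the kind $(a_j,1-\delta)$, where $a_j=(c+2)^{j-m-1}$. Then $\sigma_j=a_1+\dots+a_{j-1}$ satisfies $c\sigma_j<a_j<1$. The exit at $v_j$ is a copy of the given network with all delays multiplied by $1-\sigma_j$.

A policy that exits after the first free edge enters its copy with exactly $1-\sigma_j$ left. Hence $A_{\rm new}(1)\ge(1-(1-\delta)^m)A(1)$, which suffices for large $m$. A path that exits at $v_j$ has at most $c-a_j<c(1-\sigma_j)$ left, unless edge $j$ is free. That exception has probability $\delta$.

**Example 2.** *Doubling the deadline does not replace adaptivity.*

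Let $c>1$ and $k=\lceil c\rceil-1$. Give spine edge $i$ the kind $(1,y_i/(1+y_i))$. Let $f_i$ be the probability of at most $k$ incidents on the first $i$ spine edges, and give exit $i$ the kind $(c,1-f_m/f_i)$. Every path arrives strictly before $c$ with probability $f_m$.

Let $S_i$ be the sum of $\prod_{l\in I}y_l$ over the sets $I\subseteq\{1,\dots,i\}$ with $|I|\le k$. The first incident occurs on edge $i$ with probability $f_iy_i/S_i$. Exiting right after it gives
$$A(1)\ \ge\ B^<(c)\sum_{i=1}^m\frac{y_i}{S_i}.$$

For $c=2$, take $y_i=2^{i-1}$ and $m\ge4$. Every term equals $1/2$, and $f_m\ge2^{-m^2}$. Example 1 with $\delta=f_m$ gives a network with $A(1)\ge2^{-m^2}$ and
$$\frac{A(1)}{B(2)}\ \ge\ \frac m8\ \ge\ \frac18\sqrt{\log_2(1/A(1))}.\tag{1}$$

For general $c$, take all $y_i=y$, so that $S_i\le\sum_{j\le k}(iy)^j/j!$. Apply Example 1 with $\delta\to0$, then let $m\to\infty$ and $y\to0$. Writing $\Pi_x$ for a Poisson variable of mean $x$, we get
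$$\Gamma(c)\ \ge\ \int_0^\infty\frac{e^{-x}\,dx}{\Pr[\Pi_x\le k]}\ \ge\ \int_0^\infty e^{-x}\big(1+\Pr[\Pi_x>k]\big)dx\ =\ 1+2^{-\lceil c\rceil}.\tag{2}$$
For $c=3$ the first integral is $\pi/2$.

**Example 3.** *For each integer $c\ge2$ there are networks with $\alpha=1-A(1)$ arbitrarily small and $1-B(c)\ge\alpha^{1-1/c}/(2c)$.*

Let $q\le1/2$. Use $c-1$ spine edges of kind $(1,q)$ and exits of kind $(c,q^{c-1})$. Add one more exit of kind $(1,1)$ at the end of the spine. Every path takes time at least $c$ with probability at least $q^{c-1}$.

The policy takes a risky exit after its first incident, and the additional exit if it has none. It is late with probability at most $(c-1)q^c$. Example 1 with $\delta=q^c$ gives $\alpha\le cq^c$ and $1-B(c)\ge q^{c-1}/2$.

**Example 4.** *For $0<\eta\le1/4$ there are networks with $\alpha=1-A(1)$ arbitrarily small and $1-B(1+\eta)\ge\alpha^{1/\lfloor\log_2(1/\eta)\rfloor}$.*

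Let $m=\lfloor\log_2(1/\eta)\rfloor-1$. Spine edge $j$ has kind $(2^j\eta,q)$, and exit $j$ has the sure delay $1-(2^j-2)\eta$. Add an exit of kind $(2,q)$ at $v_m$. Every path misses $1+\eta$ with probability at least $q$, because an incident on spine edge $j$ followed by exit $j$ already takes $1+2\eta$.

The policy exits after the first free edge, and uses the additional exit if none is free. It is late with probability $q^{m+1}$.

**Example 5.** *A policy can avoid a long tail that every path has.*

Use $m$ spine edges of kind $(1,q)$ with $v_m=d$, and exits of kind $(m,r)$ at $v_1,\dots,v_{m-1}$. Every path takes time at least $m$ with probability at least $\min(q^m,r)$. The policy that exits after its first incident has a travel time $Z$ with $\Pr[Z>1]\le mqr$ and $\mathbb E(Z-1)_+\le m^2qr$.

## Replaying a Policy

This section reduces the comparison of policies and paths to a question about one random sequence.

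It suffices to consider policies that reach $d$ in a bounded number of steps. Any policy can be cut off after many steps and completed along a fixed path, at an arbitrarily small loss in on-time probability. If delays have finite means and the policy arrives almost surely, the expected added time tends to zero. So the same reduction applies to CVaR.

Call a traversal a *draw* if its delay is newly sampled. After padding with dummy edges of zero delay, the policy makes exactly $N$ draws $X_1,\dots,X_N$, on edges $e_1,\dots,e_N$. The past determines $e_i$, and given the past, $X_i$ has law $\mu_{e_i}$. The travel time is at least $\sum_iX_i$, so
$$p=\Pr\Big[\sum_iX_i\le1\Big]$$
is at least the on-time probability. We prove our bounds in terms of $p$, and they pass to $A(1)$ in the limit.

We use one property of graphs:

> **(P)** The edges $e_1,\dots,e_N$ contain a simple $s$–$d$ path. Hence a sum of independent samples from $\mu_{e_1},\dots,\mu_{e_N}$ is stochastically at least the travel time of some path.

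### Budgeted sequences

A *budgeted sequence* is an adapted sequence $Y_1,\dots,Y_N\ge0$ with $\sum_iY_i\le1$. We call a realization a *run*, and write $\nu_i$ for the law of $Y_i$ given the past.

The *replay* of a run consists of independent samples $Y_i'\sim\nu_i$. We write $\Pr'$ and $\mathbb E'$ for probability and expectation over the replay, with the run held fixed. Let
$$T=\sum_iY_i',\qquad F(t)=\Pr{}'[T\le t],\qquad\Phi(\theta)=\mathbb E'\theta^T=\prod_i\int\theta^y\,d\nu_i(y).$$
Both $F$ and $\Phi$ depend on the run.

**Lemma 1.** *(a) Every budgeted sequence satisfies $\mathbb E[\theta^{\sum_iY_i}/\Phi(\theta)]=1$ for all $\theta>0$. In particular,*
$$\mathbb E[1/\Phi(\theta)]\le1/\theta\qquad\text{for }0<\theta\le1.\tag{3}$$
*(b) For every policy there are a budgeted sequence and a weight $w\in[0,1]$, determined by the run, such that $\mathbb Ew=p$ and almost surely*
$$B(t)\ge wF(t)\qquad\text{for all }t.\tag{4}$$

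*Proof.* (a) Each factor $\theta^{Y_i}/\int\theta^yd\nu_i$ has mean 1 given the past. For $\theta\le1$ we have $\theta^{\sum_iY_i}\ge\theta$.

(b) Simulate the policy as follows. Before draw $i$, let $b_i=1-\sum_{l<i}Y_l$ and $w_i=\mu_{e_i}([0,b_i])$. Sample $Y_i$ from $\mu_{e_i}$ conditioned on $[0,b_i]$, and report it to the policy as the delay. If $w_i=0$, set $w=0$ and make all remaining values zero. Otherwise let $w=\prod_iw_i$.

The law of the real draws, restricted to $\{\sum_iX_i\le1\}$, has density $w$ with respect to the simulation. Thus $\mathbb Ew=p$.

Now fix a run with $w>0$. Independent samples from the laws $\mu_{e_i}$ all fall in their intervals $[0,b_i]$ with probability $w$. On that event their sum is distributed as $T$, and (P) gives (4). □

### A reverse Chernoff inequality

Chernoff's inequality bounds $F$ from above in terms of $\Phi$. We need a bound from below, which is available at the price of one summand's worth of time.

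**Lemma 2.** *Let $T$ be a finite sum of independent variables with values in $[0,\rho]$, let $\Phi(\theta)=\mathbb E\theta^T$, and let $c>\rho$. If*
$$J=c\int_0^1\frac{\theta^{\,c-\rho-1}}{\Phi(\theta)}\,d\theta$$
*is finite, then $\Pr[T<c]\ge1/J$.*

*Proof.* Write $T=\sum_i\xi_i$ and $a=c-\rho$. Let $\Pr_\theta$ have density $\theta^T/\Phi(\theta)$, under which the $\xi_i$ remain independent. For $u(\theta)=\Pr_\theta[T\ge a]$, differentiation gives
$$\theta u'(\theta)=\sum_i\mathrm{Cov}_\theta\big(\xi_i,\mathbf 1\{T\ge a\}\big).$$
Subtracting $\mathbf 1\{T-\xi_i\ge a\}$, which is independent of $\xi_i$, does not change the $i$th covariance. What remains is the indicator of $T-\xi_i<a\le T$, an event that implies $a\le T<c$. The covariance of two nonnegative variables is at most the mean of their product. So for $\theta\le1$,
$$\theta u'(\theta)\ \le\ \mathbb E_\theta\big[T\,\mathbf 1\{a\le T<c\}\big]\ \le\ \frac{c\,\theta^a}{\Phi(\theta)}\Pr[a\le T<c].$$

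We also have $u(\theta)\le\theta^a/\Phi(\theta)$, so the finiteness of $J$ forces $\liminf_{\theta\to0}u(\theta)=0$. Integrating $u'$ therefore gives
$$\Pr[T\ge a]\le J\Pr[a\le T<c].$$
Finally $J\ge c/a\ge1$, so $\Pr[T<a]\le J\Pr[T<a]$. Adding the last two inequalities proves the lemma. □

## Error Bounds

We now bound what is lost by committing to a path.

### On-time probability

**Theorem 3.** *In every network, $B(cD)\ge(1-2/c)A(D)$ for all $c>2$. For $c\le2$, $\Gamma(c)=\infty$.*

*Proof.* Take the sequence of Lemma 1(b), and for each run let $J$ be the integral of Lemma 2 with $\rho=1$. By (3),
$$\mathbb EJ\le c\int_0^1\theta^{c-3}d\theta=\frac c{c-2}.$$
Thus $J$ is almost surely finite, and $JF(c)\ge1$. By (4),
$$p=\mathbb Ew\le\mathbb E[wF(c)J]\le B(c)\,\frac c{c-2}.$$
The second claim follows from (1). □

For large extensions the gap closes exponentially fast.

**Theorem 4.** *As $c\to\infty$, $\Gamma(c)=1+\Theta(2^{-c})$.*

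*Proof.* The lower bound is (2). By (4), it suffices to show that $\mathbb E[1/F(c)]\le1+O(2^{-c})$.

Let $\Lambda_i$ be the sum of the means of $\nu_1,\dots,\nu_i$, and let $\Lambda=\Lambda_N$. For $x\ge0$, the event $\Lambda_i>x$ is known before draw $i$. Hence
$$\mathbb E(\Lambda-x)_+\le\mathbb E\sum_i(\Lambda_i-\Lambda_{i-1})\mathbf 1\{\Lambda_i>x\}=\mathbb E\sum_iY_i\mathbf 1\{\Lambda_i>x\}\le\Pr[\Lambda>x].$$
The right side is minus the right derivative of the left side, and $\mathbb E\Lambda\le1$. So $\mathbb E(\Lambda-x)_+\le e^{-x}$. It follows that $\mathbb E\varphi(\Lambda)\le\int_0^\infty\varphi(x)e^{-x}dx$ for every convex nondecreasing $\varphi$.

A variable in $[0,1]$ lies below the Poisson variable of the same mean in the convex order, and that order is preserved by independent sums. For an integer $j\ge0$, we thus have $\mathbb E'(T-j)_+\le\varphi(\Lambda)$, where $\varphi(x)=\mathbb E(\Pi_x-j)_+$. This $\varphi$ is convex and nondecreasing, and $\int_0^\infty\varphi(x)e^{-x}dx=2^{-j}$. Taking $j=\lfloor c\rfloor-1$ yields
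$$\mathbb E[1-F(c)]\le2^{1-\lfloor c\rfloor}.$$

On runs with $\Lambda\le c-\sqrt c$, the variance of $T$ is at most $c$, so Cantelli's inequality gives $F(c)\ge1/2$. Then $1/F(c)\le1+2(1-F(c))$, and these runs contribute at most $1+2^{2-\lfloor c\rfloor}$.

On the other runs we use $1/F(c)\le J$. By (3), the range $\theta\le1/c$ contributes at most $c^{3-c}/(c-2)$ in expectation. For $\theta\le1$ we have $(\log\Phi)'(\theta)\ge\Lambda$, because $y\theta^{y-1}\ge y$ and $\theta^y\le1$ on $[0,1]$. So for $1/c\le\theta\le1$, these runs satisfy
$$\frac1{\Phi(\theta)}\le\frac{e^{-(\theta-1/c)(c-\sqrt c)}}{\Phi(1/c)}\le\frac{e^{1+\sqrt c-\theta c}}{\Phi(1/c)}.$$
In this range $\theta^{c-2}e^{-\theta c}\le c^2e^{-c}$. By (3), it contributes at most $c^4e^{1+\sqrt c-c}$. Both contributions are $o(2^{-c})$. □

Below the threshold, the replay cannot afford even one additional large delay. We make it imitate the large delays of the run, and lose one logarithmic factor for each.

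**Theorem 5.** *For each $\eta\in(0,1]$ there is $K_\eta<\infty$ such that every instance with $A=A(D)>0$ satisfies*
$$B((1+\eta)D)\ \ge\ \frac{A}{K_\eta\,(\log(2/A))^{196/\eta^2}}.$$
*By (1), the exponent cannot be replaced by any number below $1/2$.*

*Proof.* Take the sequence of Lemma 1(b). Put $\epsilon=\eta/7$ and $\delta=\epsilon^2/4$. A value is *small* if it is at most $\delta$, and *large* otherwise. For an integer $\lambda\ge0$, define
$$h_i=\nu_i([0,\delta]),\qquad g_i=\int_{[0,\delta]}e^{-\lambda y}d\nu_i(y).$$
Let $\tilde\nu_i$ be the probability law $e^{-\lambda y}d\nu_i/g_i$ on $[0,\delta]$, and let $m_i$ be its mean. Set $m_i=0$ if $g_i=0$. The *type* of a large value $y$ at step $i$ is the pair $(\lceil y/(\epsilon\delta)\rceil,\lceil m_i/(\epsilon\delta)\rceil)$. The number $M$ of possible types depends only on $\eta$.

A run has $r\le1/\delta$ large values. Cut it after each of them. Blocks $1,\dots,r$ end with their only large value, and block $r+1$ has none. Let $\sigma_j$ be the sum of the small values in block $j$, and let $\sigma=\sum_j\sigma_j$. For a step $i$ in block $j\le r$, let $q_i$ be the $\nu_i$-probability of a large value of the type that ends the block. With all indices ranging over the block in question, put
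$$Z_j=\sum_iq_i\prod_{l\ne i}g_l\quad(j\le r),\qquad Z_{r+1}=\prod_lg_l.$$

*Step 1: a bound for each run.* We claim that almost every run has a $\lambda$ with
$$F(1+\eta)\ \ge\ \tfrac12e^{\lambda\epsilon}\prod_{j=1}^{r+1}e^{\lambda\sigma_j}Z_j.\tag{5}$$

Let $m(\lambda)$ be the sum of the $m_i$ over the steps at which the run is small. As $\lambda\to\infty$, each of these $m_i$ tends to the least point of the support of $\nu_i$, so the limit of $m(\lambda)$ is at most $\sigma$. Choose the least $\lambda$ with $m(\lambda)\le\sigma+4\epsilon$. If $\lambda\ge1$, then also $m(\lambda)\ge e^{-\delta}m(\lambda-1)\ge\sigma+3\epsilon$.

Select one step from each of the first $r$ blocks. Consider the event that the replay is large, with the block's type, at each selected step and small elsewhere. Different selections give disjoint events. Fix a selection whose event has positive probability.

By the first coordinate of the types, the large replay values total at most $1-\sigma+\epsilon$. By the second, the $m_i$ of the unselected steps sum to within $\epsilon$ of $m(\lambda)$. Under the laws $\tilde\nu_i$, the unselected values have total variance at most $2\delta=\epsilon^2/2$. By Chebyshev's inequality, with probability at least $1/2$ their sum is at most $\sigma+6\epsilon$ and, if $\lambda\ge1$, at least $\sigma+\epsilon$.

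Returning to the laws $\nu_i$, the selected event occurs together with $T\le1+7\epsilon$ with probability at least
$$\tfrac12e^{\lambda(\sigma+\epsilon)}\prod_{i\text{ selected}}q_i\prod_{i\text{ unselected}}g_i.$$
Summing over selections proves (5).

*Step 2: discarding rare runs.* Put $\gamma=p\delta/(8M)$ and $\gamma_\lambda=\gamma e^{-\lambda}$. Within a block $j\le r$, let $Q_i=\sum_{l\le i}q_l$ and $H_i=\prod_{l<i}h_l$. The block is *regular* for $\lambda$ if its last step $i$ satisfies
$$Q_i\ge\gamma_\lambda\quad\text{and}\quad H_i\ge\gamma_\lambda.\tag{6}$$

Fix $\lambda$, $j$ and a type, so that $q_i$ is determined by the past. Block $j$ ends with that type while $Q_i<\gamma_\lambda$ with probability $\mathbb E\sum_iq_i\mathbf 1\{Q_i<\gamma_\lambda\}\le\gamma_\lambda$.

The indicator that the block has had only small values before step $i$, divided by $H_i$, is a nonnegative supermartingale starting at 1. So the block reaches a step with $H_i<\gamma_\lambda$ with probability at most $\gamma_\lambda$.

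Let $\mathcal R$ be the event that all blocks $j\le r$ are regular for all $\lambda$. A union bound gives $\Pr[\mathcal R^c]\le4M\gamma/\delta=p/2$.

*Step 3: averaging.* Fix $\lambda$ and a sequence of $r$ types, and condition on the past at the start of block $j\le r$. Consider the expectation of $e^{-\lambda\sigma_j}/Z_j$, restricted to the event that the block is regular and ends with the prescribed type. Splitting by the last step and changing measure shows that it equals
$$\tilde{\mathbb E}\sum_{i:\ (6)\text{ holds},\ q_i>0}\frac{q_i\prod_{l<i}g_l}{Z_j^{(i)}}.$$
Here $Z_j^{(i)}$ is the value of $Z_j$ if the block ends at $i$. Under $\tilde{\mathbb E}$, values are drawn from the $\tilde\nu_l$ until some $g_l$ is zero or the sequence ends.

Every term is at most 1, and the steps satisfying (6) form an interval $[i_0,i_1]$. Write $U_i=\sum_{l\le i}q_l/g_l$. For $i_0<i<i_1$, the term is $(U_i-U_{i-1})/U_i\le\log(U_i/U_{i-1})$. If there are such terms, then $U_{i_0}\ge Q_{i_0}\ge\gamma_\lambda$ and
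$$U_{i_1-1}\le e^\lambda\sum_{l<i_1}\Big(\frac1{h_l}-1\Big)\le\frac{e^\lambda}{H_{i_1}}\le\frac{e^\lambda}{\gamma_\lambda}.$$
The sum is therefore at most $2+3\lambda+2\log(1/\gamma)$. For the last block, the expectation of $e^{-\lambda\sigma_{r+1}}/Z_{r+1}$, restricted to there being no further large value, is at most 1.

Apply these conditional bounds from the last block to the first, and sum over $\lambda$ and the type sequences. By (5),
$$\mathbb E\frac{\mathbf 1_{\mathcal R}}{F(1+\eta)}\le\sum_{\lambda\ge0}2e^{-\lambda\epsilon}\sum_{r\le1/\delta}M^r\Big(2+3\lambda+2\log\frac1\gamma\Big)^r=O_\eta\big((\log(2/p))^{1/\delta}\big).$$
By (4), $p/2\le\mathbb E[w\mathbf 1_{\mathcal R}]\le B(1+\eta)\,\mathbb E[\mathbf 1_{\mathcal R}/F(1+\eta)]$. Since $1/\delta=196/\eta^2$, the theorem follows. □

### Lateness probability

A very risk-averse agent cares about the small probability of being late. For her we bias the simulation toward *slow* runs, on which the policy chooses edges that leave little room for further delay.

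**Theorem 6.** *In every network, with $\alpha=1-A(D)$:*

*(a) $1-B(cD)\le2\alpha^{1-1/c}$ for every $c>1$.*

*(b) $1-B((1+\eta)D)\le(2k+1)\,\alpha^{1/(2k+1)}$ for every $\eta>0$, where $k=1+\lfloor\log_2(1+1/\eta)\rfloor$.*

*The exponent in (a) is optimal for each integer $c\ge2$. The exponent in (b) is optimal within a factor $2+o(1)$ as $\eta\to0$.*

*Proof.* Examples 3 and 4 give the optimality claims. For the upper bounds, take the sequence of Lemma 1(b). By continuity we may assume $\mathbb E(1-w)\le\alpha$ and $0<\alpha<1$. By (4), almost every run satisfies
$$1-B(t)\le(1-w)+\Pr{}'[T>t].\tag{7}$$
We may average this inequality under any reweighting of the runs.

(a) Let $\theta>1$, and give the runs the density $\theta^{\sum_iY_i}/\Phi(\theta)$ from Lemma 1(a). This density is at most $\theta$, since $\Phi(\theta)\ge1$. Under it, $1-w$ has mean at most $\theta\alpha$, and $\Phi(\theta)$ has mean at most $\theta$. As $\Pr'[T>c]\le\theta^{-c}\Phi(\theta)$, averaging (7) gives $1-B(c)\le\theta\alpha+\theta^{1-c}$. Take $\theta=\alpha^{-1/c}$.

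(b) Put $\beta=\alpha^{1/(2k+1)}$ and $u=\log(1/\beta)$. We reweight in phases $r=0,1,\dots$, with decreasing rates $\lambda_r=u/(2^r\eta)$. Each phase keeps a running product $Z$, which starts at 1. The phase ends as soon as $Z\ge1/\beta$.

At step $i$ of phase $r$, choose the least cap $x_i\ge0$ for which
$$\frac{Z\,e^{\lambda_rx_i}}{\int e^{\lambda_r\min(y,x_i)}d\nu_i(y)}=\beta^{-2}.$$
It exists because the left side is continuous in $x_i$, starts below $1/\beta$, and is unbounded. Then multiply $Z$ by
$$\frac{e^{\lambda_r\min(Y_i,x_i)}}{\int e^{\lambda_r\min(y,x_i)}d\nu_i(y)}.$$
These multipliers have conditional mean 1, so their product over all steps is the density of a probability law $\mathbb Q$.

The values $Y_i$ of a completed phase $r$ sum to at least $u/\lambda_r=2^r\eta$. Since the total is at most 1, at most $k$ phases are started. Each has $Z\le\beta^{-2}$, so
$$\mathbb E_{\mathbb Q}(1-w)\le\beta^{-2k}\alpha=\beta.$$

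If $Y_i>x_i$, the multiplier is at least $1/\beta$ and the phase ends. Hence
$$\mathbb E_{\mathbb Q}\sum_i\Pr{}'[Y_i'>x_i]\le\beta\,\mathbb E_{\mathbb Q}\#\{i:Y_i>x_i\}\le k\beta.$$

It remains to bound the capped replay $\bar T=\sum_i\min(Y_i',x_i)$. Let $R$ be the final, uncompleted phase, which may be empty. Let $Z_r$ be the last value of $Z$ in phase $r$. Since $\lambda_R\le\lambda_r$, Jensen's inequality gives
$$\log\mathbb E'e^{\lambda_R\bar T}\le\sum_{r\le R}\frac{\lambda_R}{\lambda_r}\Big(\lambda_r\sum_{i\text{ in phase }r}Y_i-\log Z_r\Big)\le\lambda_R-u(1-2^{-R})-\log Z_R.$$
Because $\lambda_R\eta=u2^{-R}$, this yields $\Pr'[\bar T>1+\eta]\le\beta/Z_R$. Under $\mathbb Q$, the reciprocal of each phase's running product is a martingale starting at 1. So $\mathbb E_{\mathbb Q}[1/Z_R]\le k$.

Averaging (7) under $\mathbb Q$ now gives $1-B(1+\eta)\le\beta+k\beta+k\beta$. □

### Tail risk

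Theorem 6 loses a power of $\alpha$. We next find how much time is needed to keep the risk level itself.

**Lemma 7.** *Let $\kappa\ge0$ be an integrable function of the run of a budgeted sequence. Let $1<\theta<R$, $x=\log R/(\theta-1)$ and $c\ge x\max(\theta,e)$. With positive probability, the run satisfies both*
$$\kappa\le\frac{\theta\,\mathbb E\kappa}{1-\theta/R}\qquad\text{and}\qquad\max\big\{\Pr{}'[T>c],\ \mathbb E'(T-c)_+\big\}\le\Big(\frac{ex}c\Big)^c.$$

*Proof.* Reweight the runs as in Theorem 6(a). Then $\kappa$ has mean at most $\theta\,\mathbb E\kappa$, and $\Phi(\theta)\le R$ with probability at least $1-\theta/R$. So with positive probability, $\Phi(\theta)\le R$ holds together with the first inequality.

The function $\log\Phi(z)$ is concave in $z$ and vanishes at 1. On such a run, $z=c/x\ge\theta$ therefore gives $\log\Phi(z)\le(z-1)x\le c$. Since $z\ge e$, both $\mathbf 1\{T>c\}$ and $(T-c)_+$ are at most $z^{T-c}$, whose mean is at most $(e/z)^c$. □

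**Theorem 8.** *Let $L=\log(1/\alpha)$ and $\alpha\to0$.*

*(a) Fix $K>1$. The infimum of the $c$ for which $1-A(D)\le\alpha$ implies $1-B(cD)\le K\alpha$ in every instance is $(1+o(1))L/\log L$.*

*(b) Over networks whose delays have finite means, the worst-case ratio between the optimal $\mathrm{CVaR}_\alpha$ of paths and that of policies is $(\frac12+o(1))L/\log L$.*

*Proof.* Fix a small $\epsilon>0$.

(a) Choose constants $1<\theta<R$ with $\theta/(1-\theta/R)<K$. Apply Lemma 7 to the sequence of Lemma 1(b), with $\kappa=1-w$ and $c=(1+\epsilon)L/\log L$. Then $(ex/c)^c=o(\alpha)$, and (7) gives the upper bound.

For the lower bound, use Example 5 with $m=\lfloor(1-\epsilon)L/\log L\rfloor$, $q=1/(2Km)$ and $r=2K\alpha$. The policy is late with probability at most $\alpha$. For small $\alpha$ we have $q^m\ge r$, so every path takes time at least $m$ with probability at least $2K\alpha$.

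(b) Consider a policy with real draws $X_i$, and let $t$ attain the minimum that defines $\mathrm{CVaR}_\alpha(\sum_iX_i)$. Suppose first that $t=0$. By (P), some path has mean at most $\mathbb E\sum_iX_i$, and that path is at least as good as the policy.

Otherwise scale so that $t=1$, and put
$$b_i=\Big(1-\sum_{l<i}X_l\Big)_+,\qquad Y_i=\min(X_i,b_i),\qquad\kappa=\sum_i\int(y-b_i)_+\,d\mu_{e_i}(y).$$
The sequence $Y$ is budgeted, and $\mathbb E\kappa=\mathbb E(\sum_iX_i-1)_+$. So the policy's CVaR is at least $1+\mathbb E\kappa/\alpha$.

For a fixed run, a sum of independent samples from the $\mu_{e_i}$ splits into $T$ and a nonnegative remainder of mean $\kappa$. By (P), some path has CVaR at most $c+(\mathbb E'(T-c)_++\kappa)/\alpha$, for any $c\ge0$.

Apply Lemma 7 with $c=(\frac12+\epsilon)L/\log L$, $\theta=c$ and $R=c^2$. For small $\alpha$,
$$\Big(\frac{ex}c\Big)^c=\Big(\frac{2e\log c}{c(c-1)}\Big)^c\le\alpha\qquad\text{and}\qquad\frac\theta{1-\theta/R}\le c+2.$$
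The path's CVaR is thus at most $(c+2)(1+\mathbb E\kappa/\alpha)$.

For the lower bound, use Example 5 with $m=\lfloor L/(2\log L)\rfloor$, $q=\alpha^{1/m}\le L^{-2}$ and $r=\alpha$. Every path has CVaR at least $m$. The policy has CVaR at most $1+m^2q=1+o(1)$. □

## Algorithm

The preceding proofs extract a path from a policy. For $c>2$ we can also find a good path directly, with a smaller constant than in Theorem 3. No policy has to be computed. This matters when delays persist, since a policy's state then includes every delay it has seen.

### Path Generation

With $D=1$, define for each edge
$$g_e(\lambda)=\int_{[0,1]}e^{-\lambda y}d\mu_e(y),\qquad I_e(\tau)=\sup_{\lambda\ge0}\big\{-\lambda\tau-\log g_e(\lambda)\big\}\in[0,\infty].$$
We treat $I_e(\tau)$ as the cost of planning to cross $e$ in time $\tau\ge0$. The algorithm finds the cheapest plan by the usual dynamic program for restricted shortest paths (see Hassin 1992). Let $n=|V|$.

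**Algorithm 1** FIXEDPATH$(G,c,\epsilon)$

1. Set $t\leftarrow\sqrt{c-1}$.
2. For each edge $e$ and each multiple $\tau$ of $\epsilon/n$ in $[0,t+\epsilon]$, compute a nonnegative estimate of $I_e(\tau)$ with error at most $\epsilon/n$.
3. Find a path $P$ and multiples $\tau_e$ of $\epsilon/n$ that minimize the estimate of $\sum_{e\in P}I_e(\tau_e)$, subject to $\sum_{e\in P}\tau_e\le t+\epsilon$.
4. Return $P$.

### Guarantee and running time

**Theorem 9.** *Fix $c>2$, and let the delays have finite supports given by rational values and probabilities. For sufficiently small $\epsilon>0$, Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. Its path arrives by $cD$ with probability at least*
$$\Big(\frac{(\sqrt{c-1}-1)^2}c-O(\epsilon)\Big)A(D).$$

*Proof.* Assume $A(1)>0$. Let $I^*$ be the infimum of the cost of a path with real planned times of total at most $t$. We first compare $I^*$ with a policy.

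Take the sequence of Lemma 1(b), and let $W=\sup_{0<\theta\le1}\theta^t/\Phi(\theta)$. Since $\Phi$ is nondecreasing, $W\le t\int_0^1\theta^{t-1}\Phi(\theta)^{-1}d\theta$. By (3), $\mathbb EW\le t/(t-1)$.

For a run with $w>0$, put $\Psi(\lambda)=-\lambda t-\sum_i\log g_{e_i}(\lambda)$. We have $\prod_ig_{e_i}(\lambda)\ge w\Phi(e^{-\lambda})$, so $\Psi\le\log(W/w)$. The function $\Psi$ is concave. It tends to $-\infty$, because the least support points of these edges sum to at most $1<t$.

At a maximizer $\lambda^*\ge0$, set $\tau_i=-(\log g_{e_i})'(\lambda^*)$. Then $\sum_i\tau_i\le t$, with equality if $\lambda^*>0$. Also $\lambda^*$ attains each $I_{e_i}(\tau_i)$, so $\sum_iI_{e_i}(\tau_i)=\Psi(\lambda^*)$. Passing to a simple path increases neither time nor cost. Hence $w\le We^{-I^*}$, and taking expectations gives
$$e^{-I^*}\ge(1-1/t)\,p.$$

Rounding the planned times up adds at most $\epsilon$ to their total and does not increase their cost. The returned plan therefore has cost at most $I^*+2\epsilon$. By the definition of $I_e$,
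$$\prod_{e\in P}g_e(\lambda)\ge e^{-I^*-2\epsilon-\lambda(t+\epsilon)}\qquad\text{for all }\lambda\ge0.$$
Apply Lemma 2 with $\rho=1$ to the delays of $P$, each conditioned to be at most 1. The probability of the conditioning event cancels. So $P$ arrives before $c$ with probability at least
$$\Big(c\,e^{I^*+2\epsil}\int_0^1\theta^{\,c-2-t-\epsilon}d\theta\Big)^{-1}\ \ge\ e^{-2\epsilon}\,\frac{c-1-t-\epsilon}c\Big(1-\frac1t\Big)p.$$
Substituting $c-1=t^2$ gives the guarantee.

For the running time, let $a$ be the least support point of $\mu_e$ and $\pi$ its probability. If $a>\min(\tau,1)$, then $I_e(\tau)=\infty$. If $a=\tau\le1$, then $I_e(\tau)=\log(1/\pi)$. Otherwise the maximizing $\lambda$ is at most $\log(1/\pi)/(\tau-a)$. The objective is concave with bounded derivative, so one-dimensional search reaches the required accuracy in polynomial time.

Step 3 is a shortest path computation on the $O(n^2/\epsilon)$ pairs of a vertex and a planned time, followed by the removal of cycles. □

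## Extensions

**Short edges.** Suppose that no delay takes values in $(\rho D,D]$, where $0<\rho\le1$. The budgeted sequence then has values in $[0,\rho]$. Using Lemma 2 with this $\rho$ in the proof of Theorem 3 gives
$$B(cD)\ge\Big(1-\frac{1+\rho}c\Big)A(D)\qquad\text{for all }c>1+\rho.$$
This explains the threshold 2: the path needs the policy's deadline plus room for one largest delay.

**Other combinatorial problems.** Apart from Algorithm 1, our upper bounds use the graph only through (P). They therefore hold for any nonempty family of feasible subsets of a finite set of elements with independent nonnegative costs. A policy pays for elements one at a time, learning each cost as it pays, until it holds a feasible set. Spanning trees, perfect matchings and set covers are examples.

**Seeing ahead.** The assumption that a delay is learned only by incurring it is necessary. Take $m$ parallel edges, each free with probability $1/m$ and very slow otherwise. An agent who sees the delays first is on time with probability at least $1-1/e$. Every path achieves only $1/m$ under any fixed extension.

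## Conclusion

For independent delays that are seen after traversal, we have measured the value of adaptive routing in units of time. A fixed path keeps a constant fraction of the optimal on-time probability in every network exactly when its deadline is more than doubled. Keeping a small lateness probability $\alpha$ within a constant factor is more expensive, and takes an extension of order $\log(1/\alpha)/\log\log(1/\alpha)$ in the worst case.

Some constants remain open. We know that $\pi/2\le\Gamma(3)\le3$, but not whether the first integral in (2) is exact at integer $c$. We also have not determined the best exponent in Theorem 5, or the exact lateness exponent at noninteger $c$.
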